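# Integral Multicommodity Flows Need Only $O(n\sqrt v)$ Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $v$ pairs of vertices in an $n$-vertex graph, directed or undirected, can be joined by paths that respect integer edge capacities. Karger and Levine showed that $O(n\sqrt v)$ edges suffice when all the pairs are the same. We prove this bound for arbitrary pairs, and for every minimal routing. We also show that a minimal routing has a vertex order in which every prefix cut carries $\tilde O(n+v)$ units of flow.

This gives a deterministic $2^{\tilde O(n+v)}$-time algorithm for edge-disjoint paths and integral multicommodity flow. For $n$ pairs in a dense graph, the exponent falls from about $n^2$ to $\tilde O(n)$. On directed graphs with capacities, an exponent of $O(n^{2-\epsilon}+v^{1-\epsilon})$ would solve $M$-clause 3-SAT in time $2^{M^{1-\Omega(1)}}$.

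## 1 Introduction

This paper studies how much of a graph is needed to carry an integral multicommodity flow, or *multiflow*, of total value $v$. For one commodity the answer is known. Galil and Yu [12] showed that $O(n\sqrt v)$ edges suffice in a simple graph. Karger and Levine [16] proved that every acyclic integral flow uses at most $2n\sqrt v$ edges, even with capacities, and built their maximum flow algorithms on this fact. An acyclic flow also has a topological order, in which every prefix cut carries at most $v$ units.

We ask whether these two facts survive when each unit of flow has its own source and sink. Removing cycles no longer works. The union of the paths cannot always be made acyclic, since two commodities may have to travel in opposite directions. Making each commodity acyclic is too weak: for even $n$, the complete graph splits into $n/2$ Hamiltonian paths. With $k$ commodities, applying [16] to each gives only $2n\sqrt{kv}$ edges, which is trivial when $k=v$.

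We replace acyclicity by *minimality*: no proper part of the flow can route the same pairs. For one commodity the two notions agree. Our main results are that every minimal multiflow

- uses $O(n\sqrt v)$ edges (Theorem 4.1), and
- has a vertex order in which every prefix cut carries $\tilde O(n+v)$ units (Theorem 5.1).

Here $\tilde O$ hides powers of $\log(n+v)$. The first bound is tight up to a constant for $v\le n^2$. The second is tight up to logarithms for $v\ge n$.

As an application, we obtain a faster exact algorithm. The best general bounds we know of come from two folklore dynamic programs. One records the load on every edge, and the other records which paths have entered and left every vertex. For $n$ pairs in a dense graph, both have exponent about $n^2$. Our exponent is $\tilde O(n+v)$, which for $v\ge n$ matches, up to logarithms, the classical bound for acyclic graphs. Table 1 compares the bounds. Undirected graphs also admit fixed-parameter algorithms, but even the recent one in [5] depends doubly exponentially on $v$.

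| Source | Time bound | Graphs | Capacities? |
|---|---|---|---|
| Fortune, Hopcroft and Wyllie [11] | $n^{O(v)}$ | directed acyclic | yes |
| folklore | $2^{O(m)}$ | all | no |
| folklore | $2^{O(nv)}$ | all | yes |
| this paper | $2^{\tilde O(n+v)}$ | all | yes |

*Table 1: Exact algorithms for routing $v$ pairs in a graph with $m$ edges. Polynomial factors are omitted.*

Several earlier results are close to ours. Chekuri and Khanna [7] and Varadarajan and Venkataraman [21] bound the number of *distant* pairs that can be routed in a simple graph. For one commodity, augmenting paths turn such a bound into a bound on the edges used, but multiflows have no augmenting paths. When paths may overlap freely, Coppersmith and Elkin [8] preserve $v$ distances with $O(n\sqrt v)$ edges, and Feldmann and Marx [10] show that minimal directed Steiner networks have cutwidth $O(v)$.

The closest work in technique is that of Cavallaro, Kawarabayashi and Kreutzer [6], who find irrelevant cycles in Eulerian instances of very large treewidth. One of their steps sends all paths into a family of pairwise intersecting cycles, using a theorem of Frank, and sorts them out there. Our rerouting theorem follows that plan. What we add is that reaching the sorting device damages only $O(v)$ of its pieces, so a device with $O(v)$ edges can suffice. We obtain such a device from the clique immersion theorem of Girão and Letzter [13].

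Section 2 fixes notation, and Section 3 proves the rerouting theorem. Sections 4 and 5 derive the two structure theorems from it. Section 6 gives the algorithm and a reduction from 3-SAT. Section 7 lists open questions.

## 2 Notation and definitions

| Symbol | Meaning |
|---|---|
| $G$ | the input graph, with directed or undirected edges, positive integer capacities, and no parallel edges |
| $V$, $n$ | its vertex set and number of vertices |
| $v$ | the number of pairs, or *value*, with $v\ge1$ |
| $(s_i,t_i)$ | the $i$th pair; repeated pairs and $s_i=t_i$ are allowed |
| $d(X)$ | the number of arcs leaving $X$ in the digraph under discussion |

Our auxiliary digraphs may have loops and parallel arcs. A *trail* is a directed walk that repeats no arc; it may be empty. A digraph is *Eulerian* if in-degree equals out-degree at every vertex.

A *multiflow* $f$ consists of an $s_i$–$t_i$ walk $P_i$ for each $i$, such that no edge is traversed more often than its capacity allows. We view $f$ as a digraph on $V$ with one arc for each traversal. The $P_i$ are then trails that partition its arcs. Our structure theorems concern only this digraph, so it does not matter whether $G$ is directed.

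**Definition 2.1** A multiflow is *minimal* if no proper subset of its arcs contains arc-disjoint trails joining the same pairs.

Every multiflow contains a minimal one, and the trails of a minimal multiflow are paths. We write $\hat f$ for the Eulerian digraph obtained from $f$ by adding a *root* $r$ and arcs $r\to s_i$ and $t_i\to r$ for every $i$.

**Lemma 2.2** *Let $Q_1,\dots,Q_k$ be arc-disjoint trails in an Eulerian digraph, with $Q_j$ running from $a_j$ to $b_j$. For some permutation $\pi$, the remaining arcs contain arc-disjoint trails from $b_j$ to $a_{\pi(j)}$, for $j=1,\dots,k$.*

**Proof.** Replace each $Q_j$ by one marked arc. Decompose the resulting Eulerian digraph into closed trails, and cut these at the marked arcs. ∎

We call the trails supplied by this lemma *return trails*.

For a minimal $f$ and a nonempty $A\subseteq V$, define $f|A$ as follows. List the vertices of each $P_i$ that lie in $A$, and join consecutive ones by arcs. If $P_i$ misses $A$, replace it by an empty path at some vertex of $A$.

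**Lemma 2.3** *The restriction $f|A$ is a minimal multiflow of value $v$ on $A$, and it contains every arc of $f$ with both ends in $A$.*

**Proof.** The arcs of $f|A$ stand for nonempty arc-disjoint subpaths of $f$. Given a routing that misses one of them, expand its arcs and restore the discarded parts of the $P_i$. The result contradicts the minimality of $f$. ∎

## 3 Rerouting through a small graph

This section gives a certificate that a multiflow is not minimal. Both structure theorems will be proved by finding this certificate.

### 3.1 Routers

A digraph on $N$ vertices has *expansion* $h$ if $d(X)\ge h\min(|X|,N-|X|)$ for all $X$. For expansion and routing, we treat an undirected edge as two opposite arcs. A list of ordered pairs has *load* $L$ if each vertex appears at most $L$ times as a first entry and at most $L$ times as a second entry.

**Definition 3.1** Let $H$ be a loopless undirected multigraph with $N\ge2$ vertices and degrees at most $\Delta$, where $N\Delta\ge30v$. It is a *$v$-router* if:

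1. $H$ has expansion $\Delta/3$.
2. For every set $F$ of at most $5v$ edges, there is a set $W$ of at least $3N/4$ vertices with the following property. Every list of at most $v$ pairs in $W$ with load $L=\lceil4v/N\rceil$ can be joined by arc-disjoint paths in $H-F$.

**Definition 3.2** A multiflow $f$ *holds* $H$ if there is a map $\beta:V(H)\to V$, not necessarily injective, with the following property. Each edge $xy$ of $H$ has a *red* and a *blue* nonempty closed trail in $\hat f$, both passing through $\beta(x)$ and $\beta(y)$, and all these trails are arc-disjoint.

### 3.2 The rerouting theorem

**Theorem 3.3** *A multiflow of value $v$ that holds a $v$-router is not minimal.*

We will send the paths to the router and let the blue trails deliver them to the right exits. The difficulty is that the paths may need blue arcs just to reach the router. The red trails let us bound this damage.

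**Proof.** For a vertex set $X$ of $\hat f$, let $\mu(X)=|\beta^{-1}(X)|$. Call $X$ *light* if $r\in X$ and $\mu(X)\le N/2$. Each edge of $H$ leaving $\beta^{-1}(X)$ has a red trail with an arc leaving $X$. So the expansion of $H$ gives

$$X\text{ light and }d(X)\le v\quad\Longrightarrow\quad \mu(X)\le 3v/\Delta\le N/10. \tag{1}$$

*Step 1: move the root to the bottleneck.* Choose a light set $X_0$ minimizing $\lambda=d(X_0)$. Since $\{r\}$ is light, $\lambda\le v$.

Each $P_i$ forms a closed trail with its two root arcs. Together these trails make exactly $\lambda$ *excursions*, each running from an arc that leaves $X_0$ to the next arc that enters it. Contract $X_0$ into $r$, delete the arcs inside $X_0$, and adjust $\beta$ accordingly. Call the resulting Eulerian digraph $D$. It satisfies (1), all its light sets have $d(X)\ge\lambda$, and its root has in-degree and out-degree $\lambda$.

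It suffices to replace the excursions by arc-disjoint trails of $D$ that have the same first and last arcs, meet $r$ only at their ends, and together miss an arc not incident to $r$. Substituting these trails routes the original pairs on a proper subset of $f$.

*Step 2: free most of the blue trails.* For each edge of $H$, choose an end $x$ and designate one visit of its blue trail to $\beta(x)$ as the *anchor*. Call a blue trail *rooted* if it met $X_0$.

A *shortcut* takes a non-anchor visit $a\to u\to b$ of an unrooted blue trail and replaces the two arcs by $a\to b$. It never raises $d(X)$. It lowers $d(X)$ by at most one, and only if one of the two arcs leaves $X$. Perform shortcuts for as long as this is possible while keeping $d(X)\ge\lambda$ for all light $X$. Let $D'$ be the result. The red trails are unchanged, so (1) holds in $D'$.

Call a light set *tight* if $d(X)=\lambda$ in $D'$. The set $\{r\}$ is tight. If $X$ and $Y$ are tight, then $X\cap Y$ is light, and by (1) so is $X\cup Y$. Submodularity of $d$ then shows that $X\cup Y$ is tight. Hence some tight set $Z$ contains all the others.

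Call a blue trail *free* if it is unrooted and has shrunk to a loop. Every other blue trail meets $Z$ in $D'$: either it is rooted, or it has a shortcut that is blocked by a tight set. At most $\lambda\le v$ of these trails have an arc leaving $Z$. The rest lie inside $Z$, so their anchors lie in $Z$, and by (1) there are at most $\Delta\mu(Z)\le3v$ of them. Thus at most $4v$ blue trails are not free.

The graph $H$ has at least $N\Delta/6\ge5v$ edges. Let $F$ consist of the edges whose blue trails are not free, together with one further edge $e_0$. Take $W$ from Definition 3.1. Since $|W|\ge2$, every $x\in W$ has an edge in $H-F$, and so $\beta(x)\ne r$.

*Step 3: reach the router and return.* Let $D^*$ be $D$ with the original arcs of all free trails deleted. It is Eulerian. Apart from loops, $D'$ arises from $D^*$ by shortcuts, so every light set has $d(X)\ge\lambda$ in $D^*$.

Add a sink $z$, with $L$ arcs $\beta(x)\to z$ labeled $x$ for each $x\in W$. If a set $X\ni r$ of vertices of $D^*$ is not light, then $\beta$ maps more than $N/4$ members of $W$ into it, so it sends at least $LN/4\ge\lambda$ arcs to $z$. By Menger's theorem there are $\lambda$ arc-disjoint $r$–$z$ paths. Delete the last arc of each path, but keep its label.

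These *outgoing paths* use all the arcs leaving $r$. Apply Lemma 2.2 to them in $D^*$, and give each return trail the label of the path at whose end it starts. The return trails meet $r$ only at their ends. Each arc entering $r$ is the last arc of exactly one of them.

*Step 4: restore the pairing.* For each excursion, take the outgoing path with the same first arc and the return trail with the same last arc. Their labels form a pair $(x,y)$ in $W$. These $\lambda$ pairs have load $L$, so they can be joined by arc-disjoint paths in $H-F$.

Each edge of $H-F$ has a free blue trail, which splits into one trail for each direction of the edge. We can therefore connect each outgoing path to its assigned return trail using only free blue arcs. The resulting trails replace the excursions and miss the blue trail of $e_0$. ∎

## 4 Minimal multiflows use few edges

**Theorem 4.1** *A minimal multiflow of value $v$ on $n$ vertices has $O(n\sqrt v)$ arcs when parallel arcs are counted once. In particular, it uses $O(n\sqrt v)$ edges of $G$.*

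The proof takes three lemmas. The first shows that a clique with $O(v)$ edges is a router.

**Lemma 4.2** *For $N=\Delta=\lceil100\sqrt v\rceil$, the complete graph $K_N$ is a $v$-router.*

**Proof.** Its expansion is at least $N/2$. Given $F$, let $W$ be the set of vertices incident to at most $N/10$ edges of $F$. At most $100v/N\le N/100$ vertices lie outside $W$.

Route the nontrivial pairs one at a time on paths of two edges, using no vertex as a middle vertex more than $\lceil N/20\rceil$ times. At most $20v/N\le N/500$ vertices ever reach this limit. At a vertex of $W$, the number of deleted or used edges is always at most

$$N/10+2L+2\lceil N/20\rceil\le N/5+N/1250+4\le N/4.$$

So at most $N/2+N/500+2<N$ middle vertices are unavailable to the next pair. ∎

**Lemma 4.3** (Girão and Letzter [13, Theorem 1.1]) *There is an integer $\alpha$ with the following property. Every Eulerian digraph with no loops, no parallel arcs, and minimum in-degree at least $\alpha t$ contains $t$ distinct vertices whose ordered pairs can all be joined by arc-disjoint paths.*

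We cannot apply this directly, because $\hat f$ may need parallel arcs to be Eulerian. We remove them using the local lemma for random bijections (Erdős and Spencer [9]; see [14] for several bijections), in the following form.

Take independent uniformly random bijections, and bad events that each prescribe some matched pairs. Suppose that for every bad event, the bad events sharing an element with it, itself included, have total probability at most $1/4$. Then some outcome avoids all bad events.

**Lemma 4.4** *Let $a$ be a positive integer, and suppose $f$ has at least $128an$ pairwise nonparallel arcs. Then there are an Eulerian digraph $J$ and a map $\sigma:V(J)\to V$ such that:*

- *$J$ has no loops or parallel arcs, and has minimum in-degree at least $a$;*
- *the arcs $xx'$ of $J$ correspond to arc-disjoint nonempty $\sigma(x)$–$\sigma(x')$ trails of $\hat f$.*

**Proof.** View the nonparallel arcs as a bipartite graph between $n$ tails and $n$ heads. Repeatedly deleting vertices of degree less than $64a$ leaves a nonempty graph $B$. Apply Lemma 2.2 in $\hat f$ to the arcs of $B$. A head $y$ of degree $d_y\ge64a$ starts $d_y$ return trails. Similarly, each tail ends as many return trails as it has arcs.

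Split each tail into *copies*. Each copy owns between $a$ and $2a$ of the tail's arcs, and equally many of its return trails. Arcs with the same owner have different heads.

At each head, match the arcs to the return trails by a uniformly random bijection. A matched pair $(e,Q)$ forms a nonempty trail, which we regard as an arc from the owner of $e$ to the owner of $Q$. This defines an Eulerian digraph $J$ on the copies, with minimum in-degree at least $a$. Let $\sigma$ send each copy to its original vertex.

There are two kinds of bad event.

- A *loop event* matches $(e,Q)$ at $y$, where $e$ and $Q$ have the same owner. It has probability $1/d_y$.
- A *parallel event* matches $(e,Q)$ at $y$ and $(e',Q')$ at $y'$, where $e\ne e'$ have the same owner and $Q,Q'$ have the same owner. Here $y\ne y'$, so it has probability $1/(d_yd_{y'})$.

Fix one element at $y$, either an arc or a return trail. It lies in at most $2a$ loop events, of total probability at most $1/32$. To specify a parallel event containing it, choose its partner in $d_y$ ways and then $Q'$ in at most $2a$ ways. The arc $e'$ is then determined by its owner and its head. These events also have total probability at most $1/32$.

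A bad event has at most four elements, so the local lemma applies. ∎

**Proof of Theorem 4.1.** Put $N=\lceil100\sqrt v\rceil$ and $a=2\alpha N$, and suppose $f$ has at least $128an$ nonparallel arcs. By Lemmas 4.4 and 4.3, we can map $K_{2N}$ into $V$ so that its edges receive arc-disjoint nonempty closed trails of $\hat f$ through the images of their ends.

Name its vertices $x_i,y_i$ for $i\in\mathbb Z_N$. For $i\ne j$, let the red trail of $\{i,j\}$ be the trail of $x_ix_j$. Let the blue trail be the union of the trails of $x_iy_{i+j}$ and $x_jy_{i+j}$. No edge of $K_{2N}$ is used twice, so $f$ holds $K_N$. By Lemma 4.2 and Theorem 3.3, $f$ is not minimal. ∎

Applying the theorem to $f|A$ gives a local version.

**Corollary 4.5** *A minimal multiflow uses $O(|A|\sqrt v)$ edges inside each vertex set $A$.*

Theorem 4.1 is tight. For $k\le n/2$, join $i$ to $j$ by a unit-capacity edge whenever $1\le i<j\le n$ and $j-i\le k$. These $\Omega(nk)$ edges split into $k(k+1)/2$ arithmetic progressions, whose ends we take as the pairs. The sum of $t_i-s_i$ over the pairs equals the sum of $j-i$ over the edges. So every routing uses every edge, whether or not the edges are directed.

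## 5 Minimal multiflows have narrow orders

The *width* of a vertex order is the largest number of arcs with exactly one end in a prefix. Here parallel arcs are counted separately.

**Theorem 5.1** *A minimal multiflow of value $v$ on $n$ vertices has a vertex order of width $O((n+v\log n)\log^4(n+v))$.*

We show that a multiflow with no sparse cut holds a router, and then order the vertices by cutting recursively. The degrees may now be too small for a clique, so we first construct a sparser router.

### 5.1 A router of low degree

**Lemma 5.2** (Haxell [15]) *Let $\mathcal A_1,\dots,\mathcal A_k$ be families of sets of size at most $\ell$. Suppose that for every nonempty index set $I$, no set of at most $2\ell|I|$ elements meets every member of $\bigcup_{i\in I}\mathcal A_i$. Then there are pairwise disjoint sets $A_i\in\mathcal A_i$.*

The next lemma adapts the argument of Bucić, He, Huang and Saranurak [4] to digraphs.

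**Lemma 5.3** *Suppose a digraph on $N\ge2$ vertices has in-degrees and out-degrees at most $\Delta$, and expansion $\phi\Delta$ with $0<\phi\le1$. If $\phi^2\Delta\ge1000L\ln N$, then every list of pairs with load $L$ can be joined by arc-disjoint paths.*

**Proof.** Discard the trivial pairs. Put $\rho=\lceil7\phi^{-1}\ln N\rceil$ and $\ell=2\rho$, so that $\phi\Delta\ge48\ell L$. Fix a nonempty sublist $I$ and a set $F$ of at most $2\ell|I|$ arcs. By Lemma 5.2, it suffices to join some pair of $I$ by a path of length at most $\ell$ that avoids $F$.

Let $S$ be a largest set of at most $3N/4$ vertices that is left by at most $\phi\Delta|S|/6$ arcs outside $F$. Since $d(S)\ge\phi\Delta|S|/3$, we have

$$|S|\le\frac{6|F|}{\phi\Delta}\le\frac{|I|}{4L}\le\frac N4.$$

Let $B$ be a nonempty set, disjoint from $S$, with $|B|\le N/2$. By the choice of $S$, more than $\phi\Delta|B|/6$ arcs outside $F$ go from $B$ to the complement of $S\cup B$. They reach more than $\phi|B|/6$ vertices. Since $(1+\phi/6)^\rho\ge N$, every vertex outside $S$ reaches more than $N/2$ vertices within $\rho$ steps while avoiding $F$.

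At most $L|S|\le|I|/4$ pairs of $I$ start in $S$. The same argument on the reversed digraph excludes at most $|I|/4$ further pairs. For any remaining pair, the forward and backward balls of radius $\rho$ intersect. ∎

**Lemma 5.4** *For every $n\ge2$ there is a $v$-router on $n$ vertices with $\Delta=O(\lceil v/n\rceil\log n)$.*

**Proof.** Let $\Delta=C\lceil v/n\rceil\lceil\log n\rceil$, where $C$ is a large multiple of 5. Form $H$ from $0.4\Delta n$ independent uniformly random edges. Each vertex has expected degree $0.8\Delta$. A set of $a\le n/2$ vertices is left by at least $0.4\Delta a$ edges in expectation, and by fewer than $\Delta a/3$ with probability $e^{-\Omega(\Delta a)}$. Chernoff and union bounds therefore give an $H$ with degrees at most $\Delta$ and expansion $\Delta/3$.

Given $F$, let $S$ be a largest set of at most $n/2$ vertices that is left by at most $\Delta|S|/6$ edges of $H-F$. Then $\Delta|S|/6\le|F|\le5v$, so $|S|\le n/4$. Let $W$ be the complement of $S$.

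We claim that $(H-F)[W]$ has expansion $\Delta/6$. Partition $W$ into $Y$ and $U$ with $1\le|Y|\le|U|$. If $|S\cup Y|\le n/2$, the choice of $S$ gives more than $\Delta|Y|/6$ edges between $Y$ and $U$. Otherwise $3n/8\le|U|<n/2$, and the number of such edges is at least

$$\Delta|U|/3-|F|-\Delta|S|/6\ \ge\ \Delta|U|/3-10v\ \ge\ \Delta|U|/6.$$

This proves the claim. For large $C$, Lemma 5.3 with $\phi=1/6$ gives the second condition of Definition 3.1. ∎

### 5.2 Finding a sparse cut

We use the cut-matching game of Khandekar, Rao and Vazirani [18]. In each round, one player bisects a fixed set of tokens, and the other replies with a perfect matching across the bisection.

**Lemma 5.5** (Khandekar, Khot, Orecchia and Vishnoi [17]) *There are constants $c,\gamma>0$ such that, on any even number $k$ of tokens, the bisecting player can force the union of the matchings to have expansion $\gamma$ after $\lceil c\log k\rceil$ rounds.*

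Following Rao and Zhou [19], we give each round its own random share of the arcs.

**Lemma 5.6** *A minimal multiflow of value $v$ on $n\ge2$ vertices has a set $A$ with $1\le|A|\le n/2$ such that the number of arcs with exactly one end in $A$ is*

$$O\big(|A|(1+v/n)\log^4(n+v)\big).$$

**Proof.** Take $H$ and $\Delta$ from Lemma 5.4, and identify $V(H)$ with $V$. For a large integer constant $K$, put

$$\Lambda=\lceil\log(n+v)\rceil,\qquad p=K\Delta\Lambda^2,\qquad T=\lceil c\log(2pn)\rceil=O(\Lambda+\log K).$$

Let $D$ be the Eulerian digraph obtained from $f$ by adding the arcs $t_i\to s_i$. Each added arc stands for the path $t_i\to r\to s_i$ of $\hat f$. If $D$ does not have expansion $4pT$, then the smaller side $A$ of a violating cut is crossed by at most $8pT|A|$ arcs, as required. So suppose it does have this expansion.

Color the arcs of $D$ independently and uniformly with $T$ colors. For a set $X$, write $a=\min(|X|,n-|X|)$. A given color has fewer than $2pa$ arcs leaving $X$ with probability at most $e^{-pa/2}$. For large $K$ we have $T\sum_{a\ge1}2n^ae^{-pa/2}<1$. We may therefore fix a coloring in which every color has expansion $2p$.

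Place $2p$ tokens at each vertex and play the game. For any bisection, the numbers of tokens of the two halves in $X$ differ by at most $2pa$. By the max-flow min-cut theorem, color $j$ contains arc-disjoint paths, possibly empty, that match the first half to the second. Use this matching as the reply in round $j$.

After $T$ rounds, apply Lemma 2.2 in $D$ to all these paths. Let $D_1$ have one arc for each path and one for each return trail. Every vertex of $D_1$ has in-degree and out-degree $2pT$. At least $2p\gamma a$ matching paths have exactly one end in $X$. Since $D_1$ is Eulerian, it has expansion $p\gamma$.

For large $K$ we have $\gamma^2p/(2T)\ge2000\Delta\ln n$. So Lemma 5.3 applies to $D_1$ with $\phi=\gamma/(2T)$ and load $2\Delta$. For each edge $xy$ of $H$, route two copies of $(x,y)$ and two of $(y,x)$. Expanded in $\hat f$, these paths form the red and blue trails of $xy$. Thus $f$ holds $H$, contradicting Theorem 3.3. ∎

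**Proof of Theorem 5.1.** Choose $\kappa=O(\log^4(n+v))$ so that the bound of Lemma 5.6 is at most $\kappa|A|(1+v/k)$ for multiflows on $k\le n$ vertices. We prove by induction that a minimal multiflow of value $v$ on $k$ vertices has an order of width at most

$$g(k)=\kappa\sum_{j=1}^k(1+v/j).$$

This is clear for $k=1$. Otherwise take $A$ from Lemma 5.6. By Lemma 2.3 we can order $A$ and its complement inductively, and we concatenate the two orders. An arc crossing a prefix either has exactly one end in $A$, or crosses a prefix of the one part that is being split. The width is therefore at most

$$g(k-|A|)+\kappa|A|(1+v/k)\le g(k).$$

Finally, $g(n)=O(\kappa(n+v\log n))$. ∎

## 6 Applications to exact routing

### 6.1 An algorithm based on sweeping the vertices

We do not know the narrow order in advance, but a dynamic program over vertex subsets can try all orders at once.

An *item* consists of an edge of $G$, a permitted direction for it, and an index $i\le v$. Let $w$ be the bound of Theorem 5.1. A *state* $(S,\Gamma)$ consists of a set $S\subseteq V$ and a set $\Gamma$ of at most $w$ items. The items must respect the capacities, and each must have exactly one end in $S$.

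For $u\notin S$, there is a *step* from $(S,\Gamma)$ to $(S\cup\{u\},\Gamma')$ if:

- $\Gamma$ and $\Gamma'$ agree on the items not incident to $u$; and
- for every $i$, the items of index $i$ in $\Gamma\cup\Gamma'$ have net outflow $[u=s_i]-[u=t_i]$ at $u$.

The cost of the step is the total cost of the items in $\Gamma'\setminus\Gamma$.

```
SweepRoute(G, pairs)
    build all states and steps
    find a cheapest sequence of steps from (∅,∅) to (V,∅)
    if there is none
        return "infeasible"
    for each i
        output an s_i–t_i path among the items of index i in the sequence
```

**Theorem 6.1** *Given nonnegative edge costs per unit of flow, SweepRoute finds a minimum-cost multiflow or correctly reports that none exists. It is deterministic and takes $2^{O((n+v)\log^6(n+v))}$ time, up to a factor polynomial in the input length.*

**Proof.** Consider a sequence of steps from $(\emptyset,\emptyset)$ to $(V,\emptyset)$. An item that occurs in it occurs in exactly those states that separate its ends. So all items on one edge occur together, and each is paid for once. The items therefore respect the capacities, and those of index $i$ form a unit flow from $s_i$ to $t_i$. This yields a multiflow costing no more than the sequence.

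Conversely, since costs are nonnegative, a feasible instance has an optimal multiflow that is minimal. Its order from Theorem 5.1 gives a sequence of steps of the same cost.

There are $O(n^2v)$ items and hence $2^n(nv)^{O(w)}$ states. The running time is polynomial in this number. ∎

Trying all $2^v$ subsets of the pairs also finds a largest routable subset within the same bound.

### 6.2 A limit on further improvement

The following reduction shows that a small number of vertices does not compensate for a large value.

**Theorem 6.2** *From a 3-CNF formula with $M$ clauses, one can build in polynomial time a directed acyclic graph with capacities, together with a list of pairs, such that $n\le M^{1/2+o(1)}$ and $v=O(M\log M)$. The pairs can be routed if and only if the formula is satisfiable.*

For fixed $0<\epsilon<1$, a $2^{O(n^{2-\epsilon}+v^{1-\epsilon})}$-time algorithm would thus solve 3-SAT in time $2^{M^{1-\epsilon/2+o(1)}}$. The recent subexponential algorithms for satisfiability (see [1]) save only a polylogarithmic factor in the exponent.

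**Proof.** Give each occurrence of a variable its own copy, and tie the copies together by a cycle of implications. After negating variables where necessary, each variable has at most one negative and two positive occurrences. There are $O(M)$ clauses. The pairs of opposite occurrences, which we call *conflicts*, split into two matchings. The formula is satisfiable exactly when we can select one occurrence per clause without a conflict.

*Clauses.* We use the construction of Ruzsa and Szemerédi [20]. Behrend [2] constructs a set $A\subseteq[q]$ of size $q^{1-o(1)}$ with no three-term arithmetic progression. With $q=M^{1/2+o(1)}$, we can give every clause its own label $(x,a)\in[q]\times A$.

Take disjoint vertex sets $X=[q]$, $Y=[2q]\times[3]$ and $Z=[3q]$. For the $j$th occurrence in clause $(x,a)$, add unit-capacity arcs

$$x\to(x+a,j)\to x+2a.$$

Give the clause the pair $(x,x+2a)\in X\times Z$. In $A$, the equation $a'+a''=2a$ forces $a'=a''=a$. So the routes for this pair correspond exactly to the occurrences in the clause.

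*Chains.* We enforce the first matching on the arcs from $X$ to $Y$. Identify $X$ and $Y$ with subsets of $\{0,1\}^b$, where $2^b=O(q)$, so that an arc is a word of length $2b$.

The rearrangeability of the Beneš network [3] gives a fixed sequence of $R=4b$ coordinates with the following property. The two arcs of each conflict can be joined by words $w_0,\dots,w_R$, where $w_j$ differs from $w_{j-1}$ at most in the $j$th coordinate of the sequence. For each $j$, different conflicts have different words $w_j$.

Let $X_0=X_R=X$ and $Y_0=Y_R=Y$. For $0<j<R$, let $X_j$ and $Y_j$ be new copies of $\{0,1\}^b$. Write $w_j=(x_j,y_j)$ with $x_j\in X_j$ and $y_j\in Y_j$. The *chain* of the conflict is the sequence of arcs

$$x_0y_0,\ x_1y_0,\ x_1y_1,\ x_2y_1,\ \dots,\ x_Ry_{R-1},\ x_Ry_R.$$

Add its inner arcs with capacity one. As a word, $(x_j,y_{j-1})$ equals $w_j$ or $w_{j-1}$, and which one depends only on $j$. So different chains share no arc.

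*Chain pairs.* For consecutive chain arcs $xy$ and $xy'$, add the pair $(x,t_{yy'})$, where $t_{yy'}$ is a sink entered only from $y$ and $y'$. For consecutive arcs $xy$ and $x'y$, add the pair $(s_{xx'},y)$, where $s_{xx'}$ is a source with arcs only to $x$ and $x'$. These sources and sinks are shared among the chains, and their arcs have capacity $v$. Only $O(qR)$ of them are needed, since at most one prescribed coordinate changes at each stage.

Treat the second matching in the same way on the arcs from $Y$ to $Z$, using fresh copies. In total there are $O(q\log q)$ vertices and $O(M\log M)$ pairs.

*Correctness.* Put $X$, $Y$ and $Z$, each with its copies, on levels 1, 2 and 3 respectively. Every unit-capacity arc goes up one level. Hence a chain pair must use exactly one of its two intended arcs. No new copy of $Y$ has unit-capacity arcs both entering and leaving it, so the clause pairs gain no new routes.

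A chain has one more arc than it has pairs. Its pairs can therefore be routed if and only if the clause paths leave at least one of its two end arcs unused. This is exactly the conflict constraint. ∎

## 7 Conclusion

Minimal multiflows satisfy the same $O(n\sqrt v)$ edge bound as acyclic flows. For $v\ge n$, they also have vertex orders that are as narrow as topological orders, up to logarithms. Three questions remain.

First, our constant in Theorem 4.1 is large. We do not know whether the constant 2 of Karger and Levine holds for many commodities.

Second, we do not know the right width for $v<n$. A bound of $\tilde O(v+\sqrt{nv})$ would make SweepRoute run in time $2^{n+o(n)}$ whenever $v\le n^{1-\epsilon}$.

Finally, a single-commodity flow can be made acyclic in nearly linear time. We have not given a polynomial-time procedure that reduces a given multiflow to $O(n\sqrt v)$ edges, and it would be useful to have one.
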